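# Sequence-Independent Lifting Functions for Cover Cuts and How Often They Can Induce Facets

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence-independent lifting function is chosen from a minimal cover and then applied to every other item of a knapsack. Prasad, Vitercik, Balcan, and Sandholm gave sufficient conditions for one such function, piecewise-constant (PC) lifting, to yield a facet. We determine how broad conditions of this kind can be.

Fix a minimal cover whose exact lifting function is not superadditive and which leaves spare capacity when its heaviest item is removed. Draw $m\to\infty$ further real weights independently and uniformly up to the heaviest cover weight. Then no sequence-independent lifting function yields a facet with limiting probability above $1/2$. PC lifting attains $1/2$ whenever it is valid, while the function of Gu, Nemhauser, and Savelsbergh attains $0$. Up to null sets, every function other than PC lifting and one threshold rule attains at most $11/36$, and this constant is sharp. If the hypothesis of PC lifting fails by a large factor $q$ and the cover has at least $q$ items, the bound drops to $q^{-(1-o(1))\log_2\log_2 q}$. A family of covers matches this exponent. We also give a sharp bound for longer weight ranges.

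## 1 Introduction

Lifted cover cuts are a standard way to tighten a knapsack constraint. Let
$$P=\Big\{x\in\{0,1\}^n:\sum_{j=1}^n a_jx_j\le b\Big\},\qquad 0<a_j\le b.$$
A *minimal cover* is an inclusion-minimal set $C$ of items whose total weight exceeds $b$. A *sequence-independent lifting* of its cover cut is a valid inequality
$$\sum_{j\in C}x_j+\sum_{j\notin C}g(a_j)x_j\le |C|-1,\tag{1}$$
where the function $g$ depends only on the cover weights and on $b$.

Prasad, Vitercik, Balcan, and Sandholm [9] introduced piecewise-constant (PC) lifting and found conditions under which it makes (1) a facet of $\operatorname{conv}(P)$. They asked for similar conditions for the lifting of Gu, Nemhauser, and Savelsbergh (GNS) [6]. One might hope that weaker conditions, or a better function, would produce facets for nearly all choices of the weights outside the cover. We show that this is impossible for uniformly random real weights, under the assumptions stated next.

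### 1.1 Preliminaries on sequence-independent lifting

Write $C=\{1,\dots,t\}$ with $a_1\ge\dots\ge a_t$. As in [6, 9], let $\mu_h=a_1+\dots+a_h$ and $\lambda=\mu_t-b$. Minimality gives $0<\lambda\le a_t$. We abbreviate
$$\theta=\mu_1-\lambda,\qquad T_h=\mu_{h+1}-\lambda=\theta+a_2+\dots+a_{h+1}\quad(0\le h\le t-1),$$
so that $T_0=\theta$ and $T_{t-1}=b$. By Balas [1], the largest number of cover items that fit beside a weight $z\in[0,b]$ is $t-1-f(z)$, where
$$f(z)=\min\{h:z\le T_h\}$$
is the *exact lifting function*. For $1\le h\le t-1$ put
$$\rho_h=\max\{0,a_{h+1}-\theta\},\qquad S_h=(T_{h-1},T_{h-1}+\rho_h],\qquad F_h=(T_{h-1}+\rho_h,T_h],$$
and put $F_0=(0,\theta]$. A nonempty $S_h$ ends at $T_h-\theta$. In particular, $S_1=(\theta,a_2]$ has midpoint $T_1/2$.

**Valid functions.** A measurable $g:(0,b]\to\mathbb R$ is *valid* if (1) is valid whatever the number and weights of the items outside $C$. Equivalently,
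$$\sum_i g(z_i)\le f\Big(\sum_i z_i\Big)\quad\text{for every finite list with }\sum_i z_i\le b.\tag{2}$$
Every superadditive $g\le f$ satisfies (2) [10].

The GNS and PC functions both equal $h$ on $F_h$. On $S_h$, the GNS function is $h-(T_h-\theta-z)/\rho_1$ and the PC function is $h-\frac12$. The first is always valid [6]. The second is valid if $\theta\ge\rho_1$ [9, Theorem 2.1].

**Standing assumptions.** We assume throughout that $\rho_1>0$ and $\theta>0$. If $\rho_1=0$, then $f$ is superadditive and always yields a facet. The case $\theta=0$ arises only when all cover weights are equal and $b=(t-1)a_1$.

The $m=n-t$ *lifted* weights are independent and uniform on the real interval $(0,A]$. Here $a_2\le A\le b$, and $A$ is not in the interior of any $S_h$. Let $S_1,\dots,S_k$ be the nonempty intervals $S_h$ inside $(0,A]$, let $S$ be their union, and let $|S|$ be its length. The main case is $A=a_1$, where the cover contains a heaviest item. Then $k=1$, because $a_2\le a_1\le T_1$.

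Let $\pi_m(g)$ be the probability that (1) defines a facet. The *facet rate* of $g$ is
$$\pi(g)=\limsup_{m\to\infty}\pi_m(g).$$
Any sufficient condition for $g$ to yield a facet holds for at most a fraction $\pi_m(g)$ of all weight vectors. The conditions of [9, Theorem 2.8] forbid weights in the right half of $S_1$, so they hold for a fraction at most $(1-\rho_1/2A)^m$.

### 1.2 Our contributions

All results are under the standing assumptions.

In Section 2, we prove that every valid function has facet rate at most $k/(k+1)$. The underlying bound holds for each $m$, and for each $k$ there is a cover that attains it exactly. We also show that GNS lifting almost surely fails to give a facet once a weight falls in $S$. So the condition of [9, Proposition 2.10] for GNS facets can be enlarged only by a null set.

In Section 3, we identify the optimal functions for $k=1$. PC lifting has rate exactly $1/2$ whenever it is valid. The exponentially small fraction covered by [9] can therefore be raised to one half in the limit, and no change of function raises it further. Up to null sets, only one other function can have rate above $11/36$.

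In Section 4, we show that the hypothesis $\theta\ge\rho_1$ cannot be removed by designing a better function. Let $q=\rho_1/\theta$. For $k=1$, $t\ge q$, and $q\to\infty$, every valid function has rate at most $q^{-(1-o(1))\log_2\log_2q}$. Certain covers with equal weights match this exponent.

### 1.3 Related work

The closest work is [9]. Our positive result for PC lifting uses its linear independence argument, with a more careful choice of one item. Balas and Zemel [2] characterized the facets obtained by lifting a minimal cover. Lemmas 2.2 and 2.3 are standard facts from that theory, which we reprove for completeness. Sequential lifting always gives a facet and takes $O(nt)$ time [11], so our bounds measure the cost of fixing $g$ before seeing the other weights.

Our examples use known functions. The threshold functions in Example 2.6 and Theorem 3.1 are instances of the lifting of Letchford and Souli [8]. The staircase in Lemma 3.4 is a rounding function of the kind used by Letchford and Lodi [7].

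Basu, Cornuéjols, and Molinaro [4] compared families of cuts on random corner relaxations. Basu, Conforti, Di Summa, and Zambelli [3] optimized over all valid functions of the infinite group model, and found the Gomory mixed-integer cut optimal for a volume criterion. We know of no earlier bound on the probability of a facet that applies to all sequence-independent lifting functions.

## 2 A barrier for all lifting functions: structure and tightness

**Theorem 2.1.** *Let $g$ be valid and $m\ge1$. Given that some lifted weight lies in $S$, with probability at least $1/(k+1)$ a coefficient of (1) can be increased without losing validity. Consequently,*
$$\pi_m(g)\le\frac{k}{k+1}+\frac1{k+1}\Big(1-\frac{|S|}{A}\Big)^m.\tag{3}$$

The idea is as follows. An item just below a jump of $g$, with $g<f$ there, has a maximal coefficient only if another item lies even closer above some jump. A random item is equally likely to land on either side of a jump.

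### 2.1 Tight sets and steps

A set $Q$ of lifted items is *tight* if its total weight $a(Q)$ is at most $b$ and $\sum_{j\in Q}g(a_j)=f(a(Q))$. If an item lies in no tight set, its coefficient can be increased.

**Lemma 2.2.** *For valid $g$, inequality (1) defines a facet if and only if the incidence vectors of the tight sets span $\mathbb R^m$.*

*Proof.* The polytope is full-dimensional and $t-1\ne0$. So (1) defines a facet exactly when the points of $P$ satisfying it with equality span $\mathbb R^n$. The incidence vectors of the sets $C\setminus\{i\}$ are such points, and they span the cover coordinates. The projections of all such points onto the other coordinates are precisely the incidence vectors of tight sets. ∎

**Lemma 2.3.** *Suppose $z\in F_h$ or $z>T_h$. If $y\ge0$ and $y+z\le b$, then $f(y+z)\ge f(y)+h$.*

*Proof.* Let $l=f(y)$. If $l=0$, use $f(z)\ge h$. Otherwise,
$$y+z>T_{l-1}+a_2+\dots+a_{h+1}\ge T_{\min\{l+h-1,\,t-1\}},$$
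because the cover weights are nonincreasing. Since $y+z\le T_{t-1}$, we get $f(y+z)\ge l+h$. ∎

By Lemma 2.3, raising a valid $g$ to $f$ on every $F_h$ preserves (2). So does then replacing $g(z)$ by $\sup_{y\le z}g(y)$. Call the resulting function $\hat g\ge g$ the *normalization* of $g$. It is nondecreasing, equals $h$ on $F_h$, and takes values in $[h-1,h]$ on $S_h$.

If $g$ yields a facet, every item lies in a tight set, so validity of $\hat g$ forces $\hat g(a_j)=g(a_j)$ for all lifted $j$. Hence $\pi_m(g)\le\pi_m(\hat g)$. Moreover, $\pi(g)>0$ implies that $g=\hat g$ almost everywhere on $(0,A]$. **In all upper bound proofs we therefore assume that $g$ is normalized.**

A *step* is a maximal subinterval of some $S_h$, $h\le k$, on which $g$ is constant. It may be a single point. A step in $S_h$ is *low* if its value is $h-1$, *high* if its value is $h$, and *fractional* otherwise. For an item $j$ with $a_j\in S$, let $\ell_j$ and $r_j$ be the distances from $a_j$ to the left and right ends of its step.

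Almost surely no set of lifted items has total weight equal to any $T_h$. We assume this from now on.

**Lemma 2.4.** *Let $g$ be valid and normalized.*

1. *If some high step has length $\sigma>0$, then $S_1$ has a low step of length at least $\sigma$.*
2. *Suppose item $j$ lies in a low or fractional step and belongs to a tight set. Then there is a nonempty set $Q\not\ni j$ of items in fractional or high steps such that $Q\cup\{j\}$ is tight and $\sum_{i\in Q}\ell_i<r_j$.*

*Proof.* (1) Let the high step lie in $S_h$, so that it ends at $T_h-\theta$. For each $0<y<\theta+\sigma$ it contains a point $z$ with $y+z\le T_h$. By (2), $g(y)=0$. Since $\sigma\le\rho_h\le\rho_1$, the claim follows.

(2) By Lemma 2.3 and (2), deleting an item in some $F_h$ or in a low step leaves a tight set tight. Delete all such items other than $j$ to obtain $Q\cup\{j\}$. The set $Q$ is nonempty because $g(a_j)<f(a_j)$. If the coefficients of $Q\cup\{j\}$ sum to $H$, then its weight is strictly less than $T_H$.

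Suppose that $\sum_{i\in Q}\ell_i\ge r_j$. Move each weight in $Q$ arbitrarily close to the left end of its step, staying in the step. Move $a_j$ just past the right end of its step. The total weight stays below $T_H$ while the coefficient sum rises above $H$. This contradicts (2). ∎

### 2.2 Proof of the barrier and a matching example

*Proof of Theorem 2.1.* Give each item in $S$ a *margin* and a *type*:

- In a low step, the margin is $r_j$ and the type is R.
- In a high step, the margin is $\ell_j$ and the type is L.
- In a fractional step, the margin is $\min\{\ell_j,r_j\}$. The type is R if $r_j\le\ell_j$, and L otherwise.

Items outside $S$ have margin $\infty$. Let $j$ be the item of least margin, breaking ties by index. If $j$ has type R, then it lies in no tight set, since Lemma 2.4(2) would otherwise supply an item of smaller margin.

For $s>0$, let $N_R(s)$ be the number of low steps longer than $s$ plus the number of fractional steps longer than $2s$. Define $N_L(s)$ in the same way with high steps in place of low ones. An item has margin $s$ and type R with density $N_R(s)/A$, and likewise for type L. There are at most $k$ high steps, so Lemma 2.4(1) gives
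$$N_L(s)\le kN_R(s).$$
An item of margin zero almost surely has type R.

Thus, conditional on all margins, the types are independent, and each item of finite margin has type R with probability at least $1/(k+1)$. Apply this to $j$. Finally, $S$ contains no lifted weight with probability $(1-|S|/A)^m$, which gives (3). ∎

**Corollary 2.5.** *GNS lifting yields a facet with probability exactly $(1-|S|/A)^m$.*

*Proof.* The GNS function is normalized and strictly increasing on each $S_h$. An item interior to $S_h$ therefore lies in a fractional step and has $r_j=0$. By Lemma 2.4(2) it is in no tight set. If no weight lies in $S$, every singleton is tight. ∎

**Example 2.6.** Equality can hold in (3) for every $k$ and $m$. Take $t=k+1$, cover weights $5,5,4,\dots,4$, and $A=b=4t$. Then $T_0=3$ and $T_h=4(h+1)$ for $h\ge1$. The function $g(z)=\lceil z/4\rceil-1$ is valid, because it is integer valued and less than $z/4$. Its steps are the low step $(3,4]$ and the high steps $(4h,4h+1]$ for $1\le h\le k$.

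All these steps have length one. Given that $S$ is occupied, the item $i$ of least margin thus lies in a high step with probability $k/(k+1)$. In that case $a_i=4h+\ell_i$ for some $h$, and every item $j$ in the low step satisfies $a_i+a_j=T_h+\ell_i-r_j\le T_h$. So $\{i,j\}$ is tight. Every item outside the low step is tight by itself, and Lemma 2.2 gives a facet.

*Remark (integer weights).* Suppose the cover weights, $b$, and $A$ are integers. Multiply them by $N$, and draw the lifted weights from $\{1,\dots,NA\}$. If $g$ is valid for integer weights, set $g(0)=0$. Then $z\mapsto g(\lfloor Nz\rfloor)$ is valid for the original cover. Rounding changes no tight set unless a subset sum lies in some $(T_h,T_h+m/N]$. Also, the law of $\lfloor Nz\rfloor$ is within $1/(NA)$ of the desired law in total variation. Hence (3) holds for integer weights with additive error at most $tm2^{m+1}/(NA)$.

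*Open question:* The cover in Example 2.6 satisfies special linear equations when $k\ge2$. Is the facet rate at most $1/2$ for almost every cover, whatever the value of $k$?

## 3 Optimal lifting functions

When $k=1$, the only choice to be made is the restriction of $g$ to $S_1$. Define the *midpoint function* to be $f$ on every $F_h$, one on $(T_1/2,a_2]$, and zero elsewhere.

**Theorem 3.1.** *Let $k=1$.*

1. *PC lifting is valid if and only if $\theta\ge\rho_1$. When valid, it has facet rate $1/2$.*
2. *The midpoint function is valid if and only if $t=2$ or $2a_3\le T_1$. When valid, it has facet rate $1/2$.*
3. *If $g$ is valid and $\pi(g)>11/36$, then one of these two functions is valid and agrees with $g$ almost everywhere on $(0,A]$. The constant $11/36$ cannot be lowered.*

For instance, take the running example of [9], with cover weights $16,14,13,9$ and $b=44$, and let $A=16$. Here $\theta=8\ge\rho_1=6$, while $2a_3=26>T_1=22$. So PC lifting is the unique optimal function, up to a null set.

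### 3.1 A limiting description of the facet rate

We use three lemmas, whose proofs are in Appendices A and B.

**Lemma 3.2.** *A normalized valid function with infinitely many steps has facet rate zero.*

Now let $g$ have finitely many steps, and let $k$ be arbitrary. Among the steps of positive length, let $\mathcal J$ consist of the low and fractional ones, and $\mathcal I$ of the fractional and high ones. Put $D=|\mathcal J|$ and $D'=|\mathcal I|$. Lemma 2.4(1) gives
$$D'\le D+k-1,\qquad \sum_{J\in\mathcal J}|J|\ge\rho_1/2.\tag{4}$$

For each $I\in\mathcal I$, take an independent Poisson process of rate one on $(0,\infty)$. Its points model the rescaled distances $\ell_i$ of the items in $I$. Write $I(\xi)$ for the step associated with a point $\xi$, and $g(I)$ for the value of $g$ on $I$. A nonempty finite set $Q$ of points *serves* $J\in\mathcal J$ at *level* $h\in\{1,\dots,t-1\}$ if
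$$g(J)+\sum_{\xi\in Q}g(I(\xi))=h,\qquad \sup J+\sum_{\xi\in Q}\inf I(\xi)\le T_h.\tag{5}$$
Let $M_J$ be the least value of $\sum_{\xi\in Q}\xi$ over sets serving $J$, or $\infty$ if there is none.

The first condition in (5) determines $g(J)$ modulo one. Hence **a given set serves at most $k$ steps**, one in each $S_h$.

**Lemma 3.3.** *A normalized valid function with finitely many steps satisfies*
$$\pi(g)\le\mathbb E\exp\Big(-\sum_{J\in\mathcal J}M_J\Big).\tag{6}$$

**Lemma 3.4.** *Let $K\ge2$ be an integer. Take $t$ cover items of weight $K$, with $b=(t-1)K+1$ and $A=K$. The staircase $g(z)=(\lceil z\rceil-1)/K$ is valid, and (6) holds for it with equality.*

For this cover, $\theta=1$, $\rho_1=K-1$, and $T_h=hK+1$. The steps are $(i,i+1]$ for $1\le i\le K-1$; call $i$ the *class* of the step and of its points. A set serves class $i$ at level $h$ exactly when its classes sum to $hK-i$.

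If $D'=0$, then (6) gives rate zero. Otherwise, write $\xi_1<\xi_2<\cdots$ for the points of all processes together. The gaps are independent exponentials of rate $D'$, so for $x\ge0$,
$$\mathbb E e^{-x\xi_u}=(1+x/D')^{-u}.\tag{7}$$

### 3.2 Proof of Theorem 3.1

*Part 1.* Validity for $\theta\ge\rho_1$ is [9, Theorem 2.1]. If $\theta<\rho_1$, then $3\theta<T_1$, and three weights just above $\theta$ violate (2).

Let $z_1\le\dots\le z_s$ be the lifted weights in $S_1$. All other items are tight by themselves, and two items in $S_1$ form a tight pair if their weights sum to at most $T_1$. Suppose that
$$s\ge3,\qquad z_2+z_3\le T_1,\qquad z_1+z_s\le T_1.\tag{8}$$
Then the tight pairs include a star joining $z_1$ to all other weights in $S_1$, and the pair $z_2,z_3$. These $s$ incidence vectors are linearly independent, so the cut is a facet.

The first two conditions in (8) hold with probability tending to one. The third holds with probability tending to $1/2$, by reflection of $S_1$ about $T_1/2$. Theorem 2.1 gives the matching upper bound.

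*Part 2.* If $t\ge3$ and $2a_3>T_1$, then $3T_1/2<T_2$, and three weights just above $T_1/2$ violate (2). Otherwise $uT_1/2\ge T_{u-1}$ for $1\le u\le t$. This proves (2) for weights in $(T_1/2,a_2]$. Monotonicity of $f$ and Lemma 2.3 handle all other weights.

With probability tending to $1/2$, the lifted weight nearest to $T_1/2$ lies in $(T_1/2,a_2]$. It then forms a tight pair with every item in $(\theta,T_1/2]$. All items outside that interval are tight by themselves, so the cut is a facet. Theorem 2.1 again gives the upper bound.

*Part 3.* By Lemma 3.2, $g$ has finitely many steps. By (4), $D\ge1$ and $D'\le D$. Add processes whose points belong to no serving set until there are exactly $D$ processes.

**Case $D\ge3$.** The set $\{\xi_1\}$ serves at most one step, and every other step has $M_J\ge\xi_2$. Therefore
$$\pi(g)\le\mathbb E e^{-D\xi_1-(D-1)(\xi_2-\xi_1)}=\frac12\cdot\frac{D}{2D-1}\le\frac3{10}<\frac{11}{36}.$$

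**Case $D=2$.** Condition on $\xi_1=x$ and on the process containing it. The first point of the other process is $x+E$, and the second point of the same process is $x+E'$, where $E,E'$ are independent unit exponentials. At least one of the two steps cannot be served by a single point of the process containing $\xi_1$. That step has $M_J\ge\min\{x+E,2x+E'\}$, and the other has $M_J\ge x$. Now
$$\mathbb E e^{-\min\{E,\,x+E'\}}=\tfrac12(1-e^{-2x})+\tfrac23e^{-2x}=\tfrac12+\tfrac16e^{-2x}.$$
Since $\xi_1$ is exponential of rate two,
$$\pi(g)\le\tfrac12\,\mathbb E e^{-2\xi_1}+\tfrac16\,\mathbb E e^{-4\xi_1}=\tfrac14+\tfrac1{18}=\tfrac{11}{36}.$$

**Case $D=1$.** Let $\mathcal J=\{J\}$. If no single point serves $J$, then $\pi(g)\le\mathbb E e^{-\xi_1-\xi_2}=1/6$. So suppose that a single point serves $J$.

If $J$ is fractional, there is no low step of positive length, and hence no high one. Then $J$ fills $S_1$ up to a null set, and (5) gives $g(J)=1/2$. This is PC lifting.

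If $J$ is low, then the rest of $S_1$ is a high step, up to a null set. Condition (5) gives $2\sup J\le T_1$, and Lemma 2.4(1) gives the reverse inequality. This is the midpoint function.

In either case the function identified is valid, since the violating triples in Parts 1 and 2 can be chosen outside any null set.

*Sharpness.* Apply Lemma 3.4 with $K=3$ and $t\ge3$. Each of the two classes is served by one point of the other class, and also by two points of its own class. Every inequality in the case $D=2$ is then an equality, so the rate is $11/36$. ∎

*Remark.* The assumption that $A$ does not split an interval $S_h$ is needed. If $\theta<A<a_2$ and $\theta\ge\rho_1$, then (8) holds with probability tending to one, so PC lifting has rate one.

## 4 When the hypothesis of PC lifting fails

PC lifting requires $q=\rho_1/\theta\le1$. For long covers with large $q$, no function can take its place.

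**Theorem 4.1.** *Let $\kappa=\log_2(\min\{t,q\}/k^2)$. For every $\varepsilon>0$ there is a $\kappa_0$, depending only on $\varepsilon$, such that the following hold when $\kappa\ge\kappa_0$.*

1. *Every valid function has facet rate at most $\kappa^{-(1-\varepsilon)\kappa}$.*
2. *For the cover and range of Lemma 3.4 with $t\ge K-1$, the staircase has facet rate at least $\kappa^{-(1+\varepsilon)\kappa}$.*

When $k=1$ and $t\ge q$, we have $\kappa^{-\kappa}=q^{-\log_2\log_2q}$. The upper bound rests on a tradeoff. A function with few steps has long steps, and these can be served only by large sets. A function with many steps needs many different serving sets.

*Proof of Part 1.* By Lemma 3.2, we may assume that $g$ has finitely many steps. By Lemma 3.3, we may assume that each step in $\mathcal J$ can be served. Throughout, $\kappa$ is sufficiently large.

We first show that if $Q$ serves $J$ at level $h$, then
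$$h\ge t/2\quad\text{or}\quad |J|\le(h+1)\theta.\tag{9}$$
Suppose $2h\le t-1$. For each $\xi\in Q$, take two weights in $I(\xi)$ near its left end. Add one weight in $J$ near its left end, and one just past its right end. The coefficients sum to more than $2h$. The total weight is at most $2T_h-|J|$ plus an arbitrarily small amount. Validity forces
$$|J|\le2T_h-T_{2h}=\theta+\sum_{i=2}^{h+1}(a_i-a_{i+h})\le(h+1)\theta,$$
where we used $a_1-a_t\le a_1-\lambda=\theta$. This proves (9).

Let $Q_J$ attain $M_J$, at level $h_J$. Every value in (5) is at most $k$, so $|Q_J|\ge h_J/k-1$. By (4) and (9), either some $h_J\ge t/2$, or $\sum_Jh_J\ge q/2-D$. In both cases,
$$\sum_J|Q_J|\ge\frac{\min\{t,q\}}{2k}-2D=k2^{\kappa-1}-2D.\tag{10}$$

**Case 1: $D\le k2^\kappa/\kappa^2$.** Let $u=\lceil\kappa\rceil$. Since $M_J\ge(|Q_J|-u)\xi_u$, inequality (10) gives
$$\sum_JM_J\ge\big(k2^{\kappa-1}-(u+2)D\big)\xi_u\ge k2^{\kappa-2}\xi_u.$$
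By (4), $D'\le2k2^\kappa/\kappa^2$. So (6) and (7) give $\pi(g)\le(8/\kappa^2)^\kappa\le\kappa^{-\kappa}$.

**Case 2: $D>k2^\kappa/\kappa^2$.** Now $D'\le2D$. Set $U=\lceil\kappa^2\rceil$ and $v=\lceil\kappa/(\log_2\kappa)^2\rceil$. Let $u$ be the largest integer with
$$2^u(U+1)^v\le2^{\kappa-1}/\kappa^2.$$
Then $u=(1-o(1))\kappa$.

At most $2^u(U+1)^v<D/(2k)$ subsets of $\{\xi_1,\dots,\xi_U\}$ have $v$ or fewer points beyond $\xi_u$. Together they serve fewer than $D/2$ steps. Every other step has $M_J\ge\min\{v\xi_u,\xi_U\}$. Hence
$$\pi(g)\le\mathbb E e^{-Dv\xi_u/2}+\mathbb E e^{-D\xi_U/2}\le(1+v/4)^{-u}+(5/4)^{-U}=\kappa^{-(1-o(1))\kappa}.\qquad∎$$

*Proof of Part 2.* We use a theorem of Erdős and Rényi [5]. There is an absolute constant $c$ such that, if $u\ge\log_2K+\log_2\log_2K+c$, the subset sums of $u$ independent uniform elements of $\mathbb Z/K\mathbb Z$ cover the group with probability at least $1/2$.

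Take the least such integer $u$. Since $\kappa=\log_2(K-1)$, we have $u=(1+o(1))\kappa\le t-1$. The classes of $\xi_1,\dots,\xi_u$ are independent uniform nonzero residues, independent of the positions of the points. Their subset sums cover the group with probability at least $1/2-u/K\ge1/3$.

On that event, every step is served by a subset of these points, at a level at most $u$. Thus $M_J\le\xi_1+\dots+\xi_u$ for all $J$. Since $D=D'$, Lemma 3.4 yields
$$\pi(g)\ge\frac13\,\mathbb E e^{-D(\xi_1+\dots+\xi_u)}=\frac13\prod_{i=1}^u\frac1{1+i}=\kappa^{-(1+o(1))\kappa}.\qquad∎$$

## 5 Conclusions and future research

Under our standing assumptions, with weights uniform up to the heaviest cover weight, PC lifting has the best possible facet rate whenever it is valid. That rate is one half. Far outside its range of validity, every function has a superpolynomially small rate on long covers.

These results concern one fixed cover and one function. They do not measure bound improvement or tree size. It would be useful to know how quickly the facet rate can grow when a solver tries several functions for each cover. Another direction is to analyze covers chosen after the weights are seen, since the remark in Section 3 shows that the position of the cover relative to the other weights matters.

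## References

[1] E. Balas. Facets of the knapsack polytope. *Mathematical Programming* 8:146–164, 1975.

[2] E. Balas and E. Zemel. Facets of the knapsack polytope from minimal covers. *SIAM Journal on Applied Mathematics* 34:119–148, 1978.

[3] A. Basu, M. Conforti, M. Di Summa, and G. Zambelli. Optimal cutting planes from the group relaxations. arXiv:1710.07672.

[4] A. Basu, G. Cornuéjols, and M. Molinaro. A probabilistic analysis of the strength of the split and triangle closures. *IPCO*, 2011.

[5] P. Erdős and A. Rényi. Probabilistic methods in group theory. *Journal d'Analyse Mathématique* 14:127–138, 1965.

[6] Z. Gu, G. L. Nemhauser, and M. W. P. Savelsbergh. Sequence independent lifting in mixed integer programming. *Journal of Combinatorial Optimization* 4:109–129, 2000.

[7] A. N. Letchford and A. Lodi. Strengthening Chvátal–Gomory cuts and Gomory fractional cuts. *Operations Research Letters* 30:74–82, 2002.

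[8] A. N. Letchford and G. Souli. On lifted cover inequalities: A new lifting procedure with unusual properties. *Operations Research Letters* 47:83–87, 2019.

[9] S. Prasad, E. Vitercik, M.-F. Balcan, and T. Sandholm. New sequence-independent lifting techniques for cutting planes and when they induce facets. arXiv:2401.13773, 2024. Conference version in *IJCAI*, 2675–2683, 2025. Statement numbers refer to the arXiv version.

[10] L. A. Wolsey. Valid inequalities and superadditivity for 0–1 integer programs. *Mathematics of Operations Research* 2:66–77, 1977.

[11] E. Zemel. Easily computable facets of the knapsack polytope. *Mathematics of Operations Research* 14:760–764, 1989.

## A Proof of Lemma 3.2

Suppose first that the one-point steps have positive total measure. All but at most $2k$ of them are fractional. With probability tending to one, some item lies in such a fractional step, and Lemma 2.4(2) rules out a facet.

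Otherwise, infinitely many steps have positive length. Indeed, finitely many intervals covering $S$ up to a null set would leave only finitely many points. Thus $N_R(s)\to\infty$ as $s\downarrow0$, in the notation of Section 2.2.

Fix $u$, order the items by margin, and let $s_u$ be the $u$-th smallest margin. Then $s_u\to0$ in probability as $m\to\infty$. Condition on the margins, with $s_u$ finite. The first $u$ items all have type L with probability at most $(k/(k+1))^u$.

If they do not, let $j$ be the first item of type R. Condition further on all types and on the weights of the earlier items. The step of $j$ is then uniform among $N_R(r_j)\ge N_R(s_u)$ low or fractional steps.

By Lemma 2.4(2), a facet requires a set of earlier items whose coefficients, together with $g(a_j)$, sum to an integer. There are at most $2^u$ such sets, and each is compatible with at most $k$ of the possible steps. Therefore
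$$\pi_m(g)\le\Big(\frac{k}{k+1}\Big)^u+\mathbb E\min\Big\{1,\frac{k2^u}{N_R(s_u)}\Big\},$$
where the minimum is read as one if $s_u=\infty$. Let $m\to\infty$ and then $u\to\infty$. ∎

## B Proofs of Lemmas 3.3 and 3.4

Fix $L>0$. Place a window of length $LA/m$ at the left end of each $I\in\mathcal I$ and at the right end of each $J\in\mathcal J$. For large $m$, the windows are disjoint and lie inside their steps.

The number of items in the windows is binomial with mean $(D+D')L$, and it converges in total variation to a Poisson variable. Given this number, their positions are independent and uniform. We can therefore couple the sample with the Poisson processes so that, with probability $1-o(1)$:

- The values $m\ell_i/A$ in the left window of $I$ are the points of its process in $(0,L]$.
- The values $mr_j/A$ in the right window of $J$ are the points in $(0,L]$ of a further independent process of rate one.

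Let $E_J$ be the first point of the latter process. The $E_J$ are independent unit exponentials, independent of all $M_J$. Hence
$$\Pr(M_J\le E_J\text{ for all }J)=\mathbb E\exp\Big(-\sum_JM_J\Big),\qquad \Pr(\max_JE_J>L)\le De^{-L}.\tag{11}$$
In both proofs, we work on the event that the coupling succeeds, that all $E_J\le L$, and that no item lies in a one-point step.

*Proof of Lemma 3.3.* Suppose the cut is a facet. For $J\in\mathcal J$, let $j$ be the item in $J$ nearest its right end, so $mr_j/A=E_J$. Lemma 2.4(2) supplies a set $Q$ with $\sum_{i\in Q}m\ell_i/A<E_J\le L$. Its items lie in the left windows, so we may identify them with Poisson points.

Tightness gives the first condition of (5) for some $h$. It gives the second with $T_h+LA/m$ in place of $T_h$. Every step has left end at least $\theta>0$, so only finitely many sums of the form $\sup J+\sum_\xi\inf I(\xi)$ are at most $b+1$. For large $m$, none of them lies in any interval $(T_h,T_h+LA/m]$. Thus $Q$ serves $J$, and $M_J\le E_J$.

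Now apply (11), and let $m\to\infty$ and then $L\to\infty$. ∎

*Proof of Lemma 3.4.* If $\sum_iz_i\le hK+1$, then $\sum_i(\lceil z_i\rceil-1)\le hK$. So the staircase is valid. It is also normalized, so it remains to prove the reverse of (6).

Call an item in $S_1$ an *anchor* if $\ell_j\le1/K$. With probability $1-o(1)$, class 1 has at least $K+1$ anchors. Assume this, and assume $M_J\le E_J$ for all $J$. Let $\gamma\in\mathbb R^m$ sum to zero on every tight set. We show that $\gamma=0$.

Items of weight at most one are tight by themselves, so $\gamma$ vanishes on them. Any $K$ anchors of class 1 have total weight at most $K+1=T_1$ and form a tight set. As there are at least $K+1$ such anchors, $\gamma$ vanishes on all of them. An anchor of class $i\ge2$ forms a tight set with $K-i$ anchors of class 1. So $\gamma$ vanishes on every anchor.

Finally, let $j$ be an item in a step $J$ that is not an anchor. Let $Q$ attain $M_J$, at level $h$. For large $m$, the points of $Q$ correspond to anchors. The set $Q\cup\{j\}$ has coefficient sum $h$ and weight
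$$T_h-r_j+M_JA/m\le T_h.$$
It is therefore tight, and $\gamma_j=0$.

By Lemma 2.2 the cut is a facet. Apply (11), and let $m\to\infty$ and then $L\to\infty$. ∎
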